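\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Xs}{\mathcal{X}^s}
\newcommand{\Xh}{\widehat{\mathcal{X}}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{\bf Safe Distributed Online Optimization under Function Variation:\\
Network Speedup and Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study safe distributed online optimization over an unknown polytope when the function variation of the global loss is at most a known budget $V\ge1$. The losses are Lipschitz and fixed in advance. In each round, each of $m$ agents receives one exact local subgradient and a constraint reading with noise level $\sigma$. For convex local losses, we give an algorithm that is safe with high probability and has expected individual dynamic regret
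\[
\sigma\sqrt{T/m}+(HT/m)^{1/3}V^{2/3}+HV,
\]
up to logarithms and a polynomial in the dimension $d$. Here $H=2D+1$ and $D$ is the network diameter. For $d\gtrsim\log(mT)$, we prove that this rate is minimax optimal, up to such factors, on paths, grids, expanders and complete graphs. In the same dimensions, a centralized learner with one global subgradient per round suffers $\Omega(T^{1/3}V^{2/3})$. A network can therefore beat the centralized learner by a polynomial factor, although there is no gradient noise to average. We then consider non-convex losses that become convex under an unknown, fixed, smooth and well-conditioned map of the safe set onto a convex set. Without any Hessian compatibility condition, we obtain $T^{1/3}(HV)^{2/3}+(\sigma T)^{2/3}m^{-1/3}$, up to similar factors. On a fixed network with $d\gtrsim\log T$, the exponents of $T$ and $V$ in the first term are optimal. The second term is absent when the constraints are known.
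\end{abstract}

\section{Introduction}
In online optimization, a learner commits to an action $x_t\in\mathcal X\subset\mathbb R^d$ and then pays $f_t(x_t)$, for $t=1,\dots,T$. Its \emph{dynamic regret} is the excess of its total loss over $\sum_t\min_{\mathcal X}f_t$. This excess can be sublinear only if the environment changes slowly. Change is commonly measured by the path-length $C_T^*$ of the minimizers, or by the \emph{function variation}
\begin{equation}\label{eq:V}
V_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|.
\end{equation}
Neither measure controls the other. For convex Lipschitz losses and $V_T\ge1$, restarted gradient descent has regret $O(T^{2/3}V_T^{1/3})$, which is optimal for noisy gradients \cite{besbes}. A learner that sees each entire function can achieve $O(V_T)$ \cite{jadbabaie,campolongo}.

\subsection{Safe Distributed Online Optimization}
Chang, Chaudhary, Kalathil and Shahrampour \cite{chang} introduced a model with two further features.

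(i) {\bf Distributed setting.} The loss is $f_t=\frac1m\sum_{i=1}^mf_{i,t}$. Agent $i$ sees a subgradient of $f_{i,t}$ at its own action $x_{i,t}$ and communicates only with its neighbors. Every agent is judged on the global loss:
\begin{equation}\label{eq:reg}
\Reg_{i,T}\triangleq\sum_{t=1}^T\Big(f_t(x_{i,t})-\min_{x\in\Xs}f_t(x)\Big).
\end{equation}

(ii) {\bf Safety constraints.} All actions must lie in $\Xs=\{x:Ax\le b\}$. The matrix $A$ is unknown and is observed through noisy readings of $Ax_{i,t}$.

Chang et al.\ bound \eqref{eq:reg} in terms of $C_T^*$, for convex losses and for certain reparameterized convex losses. They leave bounds in terms of $V_T$ open. We take up this problem and ask two questions. Is the centralized rate the best that a network can hope for? Does the non-convex case need an equivalence between gradient descent and mirror descent? Under function variation, both answers are negative.

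\subsection{Contributions}
Throughout, the losses are Lipschitz and chosen in advance, subgradients are exact, and a bound $V\ge\max\{1,V_T\}$ is known. We write $H=2D+1$, where $D$ is the diameter. In this summary we omit logarithms and powers of $d$.
\begin{itemize}
\item[1)] For convex local losses, we propose D-Safe-Scout, which has expected regret $\sigma\sqrt{T/m}+(HT/m)^{1/3}V^{2/3}+HV$ (Theorem~\ref{thm:convex}). Only the \emph{global} loss needs to vary slowly. The local losses may differ arbitrarily across agents and rounds. The agents disagree on purpose: a random group of growing size tries each new point before the others follow.
\item[2)] For $d\gtrsim\log(mT)$, we show that all three terms are necessary on a class of networks that includes paths, cycles, grids of fixed dimension, expanders and complete graphs (Theorem~\ref{thm:lower}). In these dimensions, algorithms whose agents play a common action suffer $\Omega(T^{1/3}V^{2/3})$ however large $m$ is. Exact consensus can thus be polynomially suboptimal (Corollary~\ref{cor:convex}).
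\item[3)] For losses $f_t=\tilde f_t\circ q$ with $\tilde f_t$ convex, we propose D-Safe-Chase, which has regret $T^{1/3}(HV)^{2/3}+(\sigma T)^{2/3}m^{-1/3}$ (Theorem~\ref{thm:nonconvex}). The map $q$ is unknown, fixed, smooth and well conditioned, and $q(\Xs)$ is convex. The constant depends on the conditioning of $q$ and of the polytope. We need no mirror map, no diagonal Jacobian, and no preservation of convex subsets. The algorithm selects its direction of motion by chasing convex bodies in the space of velocities.
\end{itemize}
The proofs are in the Appendix.

\section{Related Literature}
\paragraph{I) Centralized Online Optimization:}
Besbes, Gur and Zeevi \cite{besbes} introduced the budget \eqref{eq:V}. Their $\Omega(T^{2/3}V^{1/3})$ lower bound uses noisy feedback, so it does not apply here. The adaptive methods of \cite{jadbabaie,zhang} have the same worst-case order for nonsmooth losses. Campolongo and Orabona \cite{campolongo} study full information, and Yang et al.\ \cite{yang} compare exact and noisy gradients under path-length.

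\paragraph{II) Distributed Online Optimization:}
The usual analysis keeps the agents near consensus and recovers a centralized bound multiplied by a network penalty \cite{yan,shahrampour}. For static regret such a penalty is unavoidable \cite{wan}. In Theorem~\ref{thm:convex}, the network factor multiplying $T^{1/3}V^{2/3}$ is $(H/m)^{1/3}$. It is at most $2^{1/3}$ on every connected graph, and it tends to zero on large well-connected graphs.

\paragraph{III) Hidden Convexity:}
Ghai, Lu and Hazan \cite{ghai} obtain $O(T^{2/3})$ static regret when the Jacobian of $q$ is compatible with the Hessian of a mirror map. Barakat et al.\ \cite{barakat} improve this to $O(\sqrt T)$ and show that gradient descent can fail without compatibility. Fatkhullin, He and Hu \cite{fatkhullin} treat a fixed hidden-convex objective. The non-convex theorem of \cite{chang} assumes compatibility, a diagonal Jacobian, and that $q$ maps every compact convex subset of $\Xs$ to a convex set.

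\paragraph{IV) Safe Online Optimization:}
With unknown linear constraints, Chaudhary and Kalathil \cite{chaudhary} obtain $\Ot(T^{2/3})$ static regret. Hutchinson, Chen and Alizadeh \cite{hutchinson} improve it to $\Ot(\sqrt T)$ when the loss functions are revealed. Table~\ref{tab} collects these bounds.

\begin{table}[t]
\centering\small
\caption{Regret bounds without logarithms and powers of $d$. C: centralized; D: distributed; CNX: convex; N-CNX: hidden convex. Network factors are omitted for \cite{chang}.}\label{tab}
\begin{tabular}{||lllll||}
\hline
Reference&Problem&Constraints&Loss feedback&Regret\\\hline
\cite{besbes}&C, CNX&known&noisy gradient&$T^{2/3}V^{1/3}$\\
\cite{campolongo}&C, CNX&known&function&$V$\\
\cite{hutchinson}&C, CNX&unknown&function&$\sqrt T$ (static)\\
\cite{chang}&D, CNX&unknown&gradient&$T^{2/3}+T^{1/3}C_T^*$\\
\cite{chang}&D, N-CNX&unknown&gradient&$T^{2/3}+T^{2/3}C_T^*$\\\hline
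This work&D, CNX&unknown&gradient&$\sigma\sqrt{T/m}+(HT/m)^{1/3}V^{2/3}+HV$\\
This work&D, N-CNX&unknown&gradient&$(\sigma T)^{2/3}m^{-1/3}+T^{1/3}(HV)^{2/3}$\\\hline
\end{tabular}
\end{table}

\begin{remark}
Several ingredients are borrowed. Optimism through a random linear term over a pessimistic set comes from safe Thompson sampling \cite{moradipari}. Alternating accepted steps and cuts is the pattern of bundle methods \cite{hul}. We also use the center-of-gravity method \cite{grunbaum}, accuracy certificates \cite{nor}, minimization over small balls \cite{carmon}, Cutkosky's treatment of projections \cite{cutkosky}, and convex body chasing \cite{argue,sellke}. The cautious search in our lower bound resembles posted-price search \cite{kl}. The main new ingredients are cuts assembled from local subgradients at \emph{different} points, and the chasing of a hidden velocity field.
\end{remark}

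\section{Preliminaries}
\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $(z)_+=\max\{z,0\}$ and $\norm x_M=\sqrt{x^\top Mx}$. Unmarked norms are Euclidean or operator norms, and $\Pi_{\mathcal X}$ is the Euclidean projection. The notation $\Ot$ hides polylogarithmic factors in $d,m,T$ and in the parameters $n,\Lambda,\sigma^{\pm1},1/\delta$ introduced below. We assume $T\ge3$.

\subsection{Network Structure}
The agents form a connected undirected graph of diameter $D$. In each round they act, receive feedback, and exchange one message with each neighbor. Feedback from round $t$ can therefore affect an agent at distance $k\ge1$ only from round $t+k$ on.

Our algorithms use a fixed breadth-first spanning tree in place of the gossip matrix of \cite{chang}. A \emph{slot} consists of $H=2D+1$ rounds. Vectors held by the agents in its first round are summed up the tree and broadcast down, so every agent knows their sum at the end of the slot. Messages contain $O(n+d)$ real numbers. The lower bounds allow arbitrary messages.

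\section{Safe Set Estimation}
As in \cite{chang}, the agents know a strictly safe baseline action and its constraint values. We move the origin to the baseline, divide each constraint by its slack there, and rescale the space and the losses. This gives the following normalization.

\subsection{Assumptions}
\begin{assumption}\label{A1}
The set $\Xs=\{x:\ip{a_k,x}\le1,\ k\in[n]\}$ lies in the unit ball, and $\norm{a_k}\le\Lambda$ for all $k$.
\end{assumption}
\begin{assumption}\label{A2}
Agent $i$ observes $Ax_{i,t}+\zeta_{i,t}$. The vectors $\zeta_{i,t}$ are independent of each other and of the algorithm's coins. Their coordinates are centered and $\sigma$-sub-Gaussian, with $\sigma>0$.
\end{assumption}
\begin{assumption}\label{A3}
The losses $f_{i,t}$ are $1$-Lipschitz on $\Xs$. Agent $i$ observes $g_{i,t}(x_{i,t})$, where the gradient oracle satisfies $\norm{g_{i,t}(x)}\le1$. The losses and oracles are fixed before the game. The variation \eqref{eq:V} of the global loss over $\Xs$ is at most $V$, where $V\ge1$.
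\end{assumption}
The agents know $T,V,m,D,\Lambda,\sigma$ and play in the unit ball. We put $g_t=\frac1m\sum_ig_{i,t}$. A run is \emph{safe} if all actions of all agents lie in $\Xs$. On an unsafe run we set every regret to the maximal value $2T$.

\subsection{Explore and Estimate}
The convex algorithm estimates the constraints while it optimizes. In epoch $e$, all agents play a common, adaptively chosen point $z_e$ for $\tau$ rounds. Let $Y_{k,e}$ be the sum of their $m\tau$ readings of constraint $k$. With $\iota=\log(1+mT\Lambda^2/\sigma^2)$ and $\beta=1+\sqrt{d\iota+2\log(n/\delta)}$, define
\begin{gather*}
M_e=\Lambda^{-2}I+\frac{m\tau}{\sigma^2}\sum_{e'<e}z_{e'}z_{e'}^\top,\qquad
\hat a_{k,e}=\sigma^{-2}M_e^{-1}\sum_{e'<e}Y_{k,e'}z_{e'},\qquad
\varphi_e(x)=\beta\norm x_{M_e^{-1}},\\
\Xh_e=\{x:\norm x\le1,\ \ip{\hat a_{k,e},x}+\varphi_e(x)\le1\ \ \forall k\in[n]\}.
\end{gather*}

\begin{lemma}\label{lem:adaptive}
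Under Assumptions \ref{A1}--\ref{A2}, with probability at least $1-\delta$, every epoch $e$ satisfies
\begin{equation}\label{eq:conf}
|\ip{\hat a_{k,e}-a_k,x}|\le\varphi_e(x)\qquad\forall k,x.
\end{equation}
If \eqref{eq:conf} holds, then $\Xh_e\subset\Xs$. Moreover, for every $u^*\in\Xs$, the point $u=u^*/(1+2\varphi_e(u^*))$ then lies in $\Xh_e$ and satisfies $\norm{u-u^*}\le2\varphi_e(u)$. Finally, summing over complete epochs, we always have
\begin{equation}\label{eq:widths}
\tau\sum_e\min\{1,4\sqrt d\,\varphi_e(z_e)\}=\Ot\big(d\tau+\sigma d^{3/2}\sqrt{T/m}\big).
\end{equation}
\end{lemma}

The non-convex algorithm explores first, as in \cite{chang}.

\begin{lemma}\label{lem:explore}
Let Assumptions \ref{A1}--\ref{A2} hold and let $r\in(0,1/4]$. After $\Ot(d+H+\Lambda^2\sigma^2d^2/(mr^2))$ safe rounds, the agents share estimates such that $\max_k\norm{\hat a_k-a_k}\le r$ with probability at least $1-\delta$. On that event, the set $\Xh=\{x:\ip{\hat a_k,x}\le1-r\ \ \forall k\}$ satisfies $(1-2r)\Xs\subset\Xh\subset\Xs$.
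\end{lemma}

\section{Dynamic Regret Analysis for the Convex Setting}
\begin{assumption}\label{A4}
Every $f_{i,t}$ is convex on $\Xs$, and $g_{i,t}(x)$ is a subgradient of it at $x$.
\end{assumption}

A small change in the loss can move its minimizer far across a nearly flat region, which may end in a steep rise at an unknown place. Crossing slowly wastes time, and crossing quickly overshoots. A network can limit the damage by sending a few \emph{scouts} ahead. The difficulty is that a scout's own subgradient need not resemble the global one.

Algorithm~\ref{alg:walk} averages the subgradients of \emph{all} agents, including those that stay behind. Along a line, every local slope is nondecreasing, so the changes contributed by the scouts cannot cancel each other. If the average still points downhill, the network can afford twice as many scouts. If it points uphill, it supplies a cutting plane, although it need not be a subgradient of the global loss at any point.

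The parameters are
\begin{gather*}
s=\min\Big\{1,\Big(\frac{dmH^2(V+d)}{T}\Big)^{1/3}\Big\},\qquad
\varepsilon=\big(10dT(1+4\sqrt d\beta\Lambda)\big)^{-2},\\
K=\lceil3d\log(1/\varepsilon)\rceil,\qquad P=1+\lceil\log_2m\rceil.
\end{gather*}
Put $\lambda_0=\varepsilon$ and $\lambda_{j+1}=\min\{2\lambda_j,\lambda_j+s,1\}$. Let $J$ be the first index with $\lambda_J=1$, and let $\tau=KJPH$. Then $1/(2s)\le J\le\log_2(1/\varepsilon)+1/s+2$, so $\tau=\Ot(dH/s)$.

\begin{algorithm}[h]
\caption{Walk$(c,y,\theta)$}\label{alg:walk}
\begin{algorithmic}[1]
\STATE Let $x_j=c+\lambda_j(y-c)$ for $j=0,\dots,J$.
\FOR{step $j=0,\dots,J-1$}
\FOR{$p=2^{1-P},\dots,1/2,1$}
\STATE Run one slot. In its first round $t$, each agent independently becomes a scout with probability $p$. Scouts play $x_{j+1}$ and the others play $x_j$. In the remaining rounds, all play $x_j$.
\STATE Compute $G=\frac1m\sum_ig_{i,t}(x_{i,t})-\theta$. If $\ip{G,y-c}>0$, stop and return $(x_j,G)$.
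\ENDFOR
\ENDFOR
\STATE Return $(y,G)$, with $G$ from the last slot.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{D-Safe-Scout}\label{alg:scout}
\begin{algorithmic}[1]
\STATE Set the anchor $c_0=0$.
\FOR{epoch $e=1,2,\dots$}
\STATE Play $c_0$ for one slot. Share the sums $Y_{k,e-1}$ (if $e>1$) and a uniform $\xi\in\{\pm1\}^d$ drawn by the root.
\STATE Set $\theta=4\beta M_e^{-1/2}\xi$ and $\mathcal C_0=\Xh_e$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $y_k$ be the centroid of $\mathcal C_k$, and let $(c_{k+1},G_k)=\mathrm{Walk}(c_k,y_k,\theta)$.
\STATE Set $\mathcal C_{k+1}=\{x\in\mathcal C_k:\ip{G_k,x-y_k}\le0\}$.
\ENDFOR
\STATE Play $c_K$ until $\tau$ rounds have passed since the first walk of the epoch began.
\STATE Choose $z_e\in\{c_0,\dots,c_K\}$ maximizing $\varphi_e$, and play it for $\tau$ rounds. Set $c_0\leftarrow c_K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
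Suppose Assumptions \ref{A1}--\ref{A4} hold and $\delta\le1/T$. Then Algorithm~\ref{alg:scout} is safe with probability at least $1-\delta$, and for every $i\in[m]$,
\[
\E\,\Reg_{i,T}=\Ot\left(\sigma d^{3/2}\sqrt{\frac Tm}+d^{2/3}\Big(\frac{HT}m\Big)^{1/3}(V+d)^{2/3}+dH(V+d)\right).
\]
\end{theorem}

\begin{definition}
For an integer $h\ge1$, a network is \emph{$(\rho,h)$-split} if it has two sets $S_1,S_2$ of $\rho m$ agents each, at distance at least $2h$ from one another. By convention, every network is also $(1,1)$-split, with $S_1=S_2=[m]$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let the network be $(\rho,h)$-split. Suppose $d\ge1+8\log(2mT)$, $1\le V\le\rho T/h$ and $\sigma\le\sqrt{mT}$. For every randomized algorithm, there is an instance satisfying Assumptions \ref{A1}--\ref{A4}, with $\Xs$ a box and $\Lambda=3\sqrt d$, on which
\[
\max_i\E\,\Reg_{i,T}=\Omega\left(\sigma\sqrt{\frac Tm}+\Big(\frac{\rho hT}m\Big)^{1/3}V^{2/3}+hV\right).
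\]
The implied constant is absolute. The last two terms remain even if $\Xs$ is known and the agents also observe their local loss values.
\end{theorem}

\begin{corollary}\label{cor:convex}
Under the hypotheses of Theorem~\ref{thm:lower}:
\begin{itemize}
\item[(i)] If $H/(\rho h)$ is polylogarithmic in $m$, then Algorithm~\ref{alg:scout} is minimax optimal up to logarithms and a polynomial in $d$.
\item[(ii)] Every algorithm whose agents play a common action in each round has worst-case expected regret $\Omega(T^{1/3}V^{2/3})$, even if $\Xs$ is known.
\end{itemize}
\end{corollary}

Paths, cycles and grids of fixed dimension have $\rho=\Omega(1)$ and $h=\Omega(D)$. Complete graphs, expanders and hypercubes have $D=O(\log m)$. Part (i) covers all of these.

\begin{remark}
Take a complete graph with $m\asymp V\asymp\sqrt T$, $\sigma=1$ and $d=\lceil1+8\log(2mT)\rceil$. Consensus algorithms then suffer $\Omega(T^{2/3})$, whereas D-Safe-Scout has regret $\Ot(\sqrt T)=\Ot(V)$. This is the order attained by a learner that knows the constraints and sees every past global loss in full.
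\end{remark}

\section{Dynamic Regret Analysis for the Non-convex Setting}
We now replace Assumption~\ref{A4} by a condition on the global loss alone.

\begin{assumption}\label{A5}
There is an injective $C^1$ map $q:\Xs\to\mathbb R^d$ with convex image. Its Jacobian $J_q$ is $W$-Lipschitz and satisfies $\norm{J_q},\norm{J_q^{-1}}\le W$. For every $t$, we have $f_t=\tilde f_t\circ q$ with $\tilde f_t$ convex, and $g_t(x)\in J_q(x)^\top\partial\tilde f_t(q(x))$. The agents know $W\ge1$, but not $q$.
\end{assumption}

For example, any $C^2$ diffeomorphism of $\Xs$ onto itself is allowed. The losses can have curved valleys with nonsmooth sides.

Our bound also involves a condition number of the polytope, which the agents need not know. Write $\mathrm{sl}_k(x)=1-\ip{a_k,x}$ and $\mathcal F_k=\{x\in\Xs:\mathrm{sl}_k(x)=0\}$. Let $\chi\ge1$ be such that, for all $k$ and all $x\in\Xs$,
\[
\mathrm{dist}(x,\mathcal F_k)\le\chi\,\mathrm{sl}_k(x)\ \text{ if }\mathcal F_k\ne\emptyset,\qquad
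\mathrm{sl}_k(x)\ge1/\chi\ \text{ if }\mathcal F_k=\emptyset.
\]
A finite $\chi$ exists by Hoffman's bound \cite{hoffman}.

The idea is as follows. If $u$ is a minimizer, then $J_q(x)^{-1}(q(u)-q(x))$ is a descent velocity at every suboptimal $x$. This velocity is unknown, but it is Lipschitz in $x$. Its total movement along a trajectory of bounded length is therefore bounded. A failed step typically reveals a halfspace that contains it. We choose our own velocity by \emph{chasing} these halfspaces, which keeps our total turning within a factor $d$ of that movement. The turning in turn bounds the total overshoot.

The parameters for this section are
\begin{gather*}
\kappa=2W^4,\qquad B=4W^2,\qquad\Gamma=60\kappa Bd,\qquad
r=\max\Big\{d\Big(\frac{HV}T\Big)^{2/3},\Big(\frac{\sigma^2d^2}{mT}\Big)^{1/3}\Big\},\\
s=\sqrt{\frac r{\kappa B^2+\Gamma}},\qquad L=\lceil\log_2(1/s)\rceil,\qquad N=\lceil2/s\rceil,\qquad K'=\lceil3d\log(2/s)\rceil.
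\end{gather*}
If $r>1/(\kappa B^2+\Gamma)$, the agents always play $0$. Otherwise $r\le s\le1/4$, and they construct $\Xh$ by Lemma~\ref{lem:explore}. Write $\Pi=\Pi_{\Xh}$. To \emph{query} $x\in\Xh$, all agents play $x$ for one slot and learn $g_t(x)$, where $t$ is the first round of the slot.

\medskip\noindent{\bf Probe$(z)$.} Run $K'$ steps of the center-of-gravity method on the ball of radius $r$ around $z$. At the $l$-th centroid $y_l$, query $p_l=\Pi y_l$ to get $g$, and cut with
\[
G_l=g+(-\ip{g,\mathbf n_l})_+\mathbf n_l,\qquad\mathbf n_l=\frac{y_l-p_l}{\norm{y_l-p_l}}\quad(\mathbf n_l=0\text{ if }y_l=p_l).
\]
Then find convex weights $\pi_l$ such that $\bar G=\sum_l\pi_lG_l$ satisfies
\begin{equation}\label{eq:cert}
\sum_l\pi_l\ip{G_l,y_l-z}+r\norm{\bar G}\le rs.
\end{equation}
Such weights exist by Lemma~\ref{lem:probe}. Return $\bar x=\sum_l\pi_lp_l$ and $\bar G$.

\begin{algorithm}[h]
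\caption{One stage of D-Safe-Chase at level $\alpha$, from anchor $c$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Start the chasing algorithm of Theorem~\ref{thm:chase} at $w=0$.
\FOR{step $k=1,\dots,N$}
\STATE Let $(\bar x,\bar G)=\mathrm{Probe}(c+sw)$ and $\psi=\ip{\bar G,w}-\Gamma s\norm{\bar G}$.
\IF{$\psi\le-\alpha$}
\STATE (\emph{Advance}) Set $c\leftarrow\bar x$.
\ELSE
\STATE (\emph{Turn}) For $j\in[L]$, query $x_j=c+2^{-j}(\bar x-c)$ and put $\ell_j=\ip{g_t(x_j),c-x_j}-\kappa\norm{c-x_j}^2$.
\STATE Let $\ell=(\max_j\ell_j)_+$. If $\ell>0$, move $c$ to a maximizing $x_j$.
\STATE Let $Q=\{w':\norm{w'}\le B,\ \ip{\bar G,w'}\le-\alpha\}$. If $Q=\emptyset$, exit the loop.
\STATE Give $Q$ to the chaser and let $w\in Q$ be its answer. If its total movement exceeds $\Gamma$, exit the loop.
\ENDIF
\ENDFOR
\STATE Play $c$ until the stage has lasted $N(K'+L)$ slots.
\end{algorithmic}
\end{algorithm}

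A \emph{phase} runs $2L$ stages at each level $\alpha=1/2,1/4,\dots$, ending with the first level that is at most $r$. After exploration, D-Safe-Chase starts from $c=0$ and repeats phases, carrying the anchor from each stage to the next.

\begin{theorem}\label{thm:nonconvex}
Suppose Assumptions \ref{A1}--\ref{A3} and \ref{A5} hold. With probability at least $1-\delta$, D-Safe-Chase is safe and, for every $i\in[m]$,
\[
\Reg_{i,T}=\Ot\Big(d^2\,T^{1/3}(HV)^{2/3}+d^{5/3}(\sigma T)^{2/3}m^{-1/3}\Big).
\]
The hidden constant is polynomial in $W,\Lambda,\chi$. If $\Xs$ is known, taking $\Xh=\Xs$ and $r=d(HV/T)^{2/3}$ gives the first term alone, deterministically.
\end{theorem}

Convex losses satisfy Assumption~\ref{A5} with $W=1$, and the boxes in Theorem~\ref{thm:lower} allow $\chi=1$. Also, $T^{2/3}\le T^{1/3}V^{2/3}$ when $V\ge\sqrt T$. This gives the following consequence.

\begin{corollary}
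Fix the network, $\sigma$ and $W$, and let $d\ge1+8\log(2mT)$. Consider instances of Theorem~\ref{thm:nonconvex} with $\Lambda=3\sqrt d$ and $\chi$ polynomial in $d$. For $\sqrt T\le V\le T$, their minimax expected regret is $T^{1/3}V^{2/3}$, up to logarithms and a polynomial in $d$. With known constraints, this holds for all $1\le V\le T$.
\end{corollary}

\section*{Conclusion}
For convex losses with a known variation budget, we determined how the minimax regret of safe distributed online optimization depends on the horizon, the budget, the network size and the diameter. The characterization holds on the networks of Corollary~\ref{cor:convex}, for $d\gtrsim\log(mT)$, up to logarithms and powers of $d$. It shows that controlled disagreement can outperform centralization. We also showed that, on a fixed network, an unknown smooth reparameterization leaves the exponents of the variation term unchanged.

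Some questions remain open. Our powers of $d$ are not claimed to be tight, and smaller exponents of $T$ may be possible in fixed dimension. We make no claim about running time. In the non-convex case, we have not proved a network speedup for the variation term, and we do not know whether the $T^{2/3}$ exploration term is necessary.

\appendix
\section{Appendix}
Section~\ref{app:pre} states the known results that we use, and Section~\ref{app:est} proves the estimation lemmas. Sections \ref{app:cvx} and \ref{app:low} prove the convex upper and lower bounds. Section~\ref{app:ncvx} treats the non-convex case.

The \emph{variation of a block} of rounds is the sum of $\sup_{\Xs}|f_{t+1}-f_t|$ over its rounds $t$, with $f_{T+1}=f_T$. The variations of disjoint blocks sum to at most $V$.

\subsection{Preliminaries}\label{app:pre}
\begin{theorem}[{\cite[Theorem 2 and Lemma 11]{abbasi}}]\label{thm:ols}
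Let $y_e=\ip{a,x_e}+\zeta_e$, where $x_e$ is predictable, $\zeta_e$ is conditionally $1$-sub-Gaussian, and $\norm a\le\Lambda$. Put $M_e=\Lambda^{-2}I+\sum_{e'<e}x_{e'}x_{e'}^\top$ and $\hat a_e=M_e^{-1}\sum_{e'<e}y_{e'}x_{e'}$. With probability at least $1-\delta$, for all $e$,
\[
\norm{\hat a_e-a}_{M_e}\le1+\sqrt{\log\det(\Lambda^2M_e)+2\log(1/\delta)}.
\]
Moreover, $\sum_{e'<e}\min\{1,\norm{x_{e'}}^2_{M_{e'}^{-1}}\}\le2\log\det(\Lambda^2M_e)$ always holds.
\end{theorem}

\begin{theorem}[\cite{sellke}]\label{thm:chase}
There is a deterministic online algorithm that starts at $w_0=0$, receives nonempty compact convex sets $Q_1,Q_2,\ldots\subset\mathbb R^d$, and answers with $w_k\in Q_k$, such that
\[
\sum_{k\le l}\norm{w_k-w_{k-1}}\le d\sum_{k\le l}\norm{w^*_k-w^*_{k-1}}
\]
for every $l$ and every sequence $w_k^*\in Q_k$ with $w_0^*=0$.
\end{theorem}

\begin{lemma}[Center of gravity]\label{lem:cog}
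Let $\mathcal C_0\subset\mathbb R^d$ be a convex body, let $\varepsilon\in(0,1)$, and let $K\ge3d\log(1/\varepsilon)$. For $k<K$, let $y_k$ be the centroid of $\mathcal C_k$, let $G_k$ be any vector, and put $\mathcal C_{k+1}=\{x\in\mathcal C_k:\ip{G_k,x-y_k}\le0\}$. Then for every $u\in\mathcal C_0$ there are $k<K$ and $u'\in(1-\varepsilon)u+\varepsilon\mathcal C_0$ with $\ip{G_k,u'-y_k}\ge0$.
\end{lemma}
\begin{proof}
This is trivial if some $G_k=0$. Otherwise, Gr\"unbaum's inequality \cite{grunbaum} gives $\mathrm{vol}\,\mathcal C_K\le(1-1/\mathrm e)^K\,\mathrm{vol}\,\mathcal C_0<\varepsilon^d\,\mathrm{vol}\,\mathcal C_0$. Hence some point of $(1-\varepsilon)u+\varepsilon\mathcal C_0$ has been removed.
\end{proof}

\subsection{Safe Distributed Set Estimation}\label{app:est}
\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
Apply Theorem~\ref{thm:ols} to each row, with $x_e=\sqrt{m\tau}\,z_e/\sigma$, $y_e=Y_{k,e}/(\sigma\sqrt{m\tau})$ and confidence $\delta/n$. There are at most $T/\tau$ complete epochs, so $\log\det(\Lambda^2M_e)\le d\iota$. This gives \eqref{eq:conf}, which implies $\Xh_e\subset\Xs$. By \eqref{eq:conf} and homogeneity of $\varphi_e$,
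\[
\ip{\hat a_{k,e},u}+\varphi_e(u)\le\frac{\ip{a_k,u^*}+2\varphi_e(u^*)}{1+2\varphi_e(u^*)}\le1,\qquad
\norm{u-u^*}\le\frac{2\varphi_e(u^*)}{1+2\varphi_e(u^*)}=2\varphi_e(u).
\]
By the last part of Theorem~\ref{thm:ols}, at most $2d\iota$ epochs have $\norm{x_e}_{M_e^{-1}}>1$. Over the remaining epochs, Cauchy--Schwarz gives $\sum_e\norm{z_e}_{M_e^{-1}}\le(\sigma/\tau)\sqrt{2d\iota T/m}$. Since $\beta=\Ot(\sqrt d)$, \eqref{eq:widths} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Each standard basis vector divided by $\Lambda$ is safe. All agents play each of these $d$ points for $\lceil2\Lambda^2\sigma^2d\log(2nd/\delta)/(mr^2)\rceil$ rounds. The $d$ sums of readings are pipelined through the tree in $O(d+H)$ rounds, during which the agents play $0$. Estimate each entry of $A$ by $\Lambda$ times the corresponding mean reading. By the sub-Gaussian tail bound and a union bound, all entries have error at most $r/\sqrt d$ with probability at least $1-\delta$.

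On this event, $x\in\Xs$ implies $\ip{\hat a_k,(1-2r)x}\le(1-2r)(1+r)\le1-r$. If $x\notin\Xs$, choose $\lambda\in(0,1)$ and $k$ with $\lambda x\in\Xs$ and $\ip{a_k,\lambda x}=1$. Then $\ip{\hat a_k,x}\ge(1-r)/\lambda>1-r$, so $x\notin\Xh$.
\end{proof}

\subsection{Convex Part}\label{app:cvx}
In this section, $C$ denotes an absolute constant. Within an epoch, write $F_t=f_t-\ip{\theta,\cdot}$. For a slot of step $j$ of a walk, with first round $t$, define
\[
\mu_t=\ip{g_t(x_j)-\theta,\,x_{j+1}-x_j}.
\]
Since $\lambda_{j+1}\le2\lambda_j$, the vector $x_{j+1}-x_j$ is a multiple of $x_j-c$ with coefficient in $(0,1]$. The subgradient inequality at $x_j$ therefore gives
\begin{equation}\label{eq:mu}
-\mu_t\le\big(F_t(c)-F_t(x_j)\big)_+.
\end{equation}
The next lemma shows that a cut can discard a point only if the walk has closed half of the gap to it.

\begin{lemma}\label{lem:cut}
Let $c,y\in\Xs$. Suppose $\mathrm{Walk}(c,y,\theta)$ returns $(c',G)$, and let $t$ be the first round of its last slot. Every $u\in\Xs$ with $\ip{G,u-y}\ge0$ satisfies
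\[
F_t(c')\le\max\Big\{F_t(u),\ \tfrac12\big(F_t(u)+F_t(c)\big)\Big\}.
\]
\end{lemma}
\begin{proof}
If the walk is completed, then $G$ is a subgradient of $F_t$ at $c'=y$, so $F_t(c')\le F_t(u)$.

Suppose it stops in step $j$, so that $c'=x_j$. We claim that every agent satisfies
\[
f_{i,t}(u)\ge f_{i,t}(x_j)+\ip{g_{i,t}(x_j),x_{j+1}-x_j}+\ip{g_{i,t}(x_{i,t}),u-x_{j+1}}.
\]
For an agent at $x_j$, this is the subgradient inequality. For a scout, it is the sum of the subgradient inequalities from $x_j$ to $x_{j+1}$ and from $x_{j+1}$ to $u$. Averaging and subtracting $\ip{\theta,u}$ gives
\[
F_t(u)\ge F_t(x_j)+\mu_t+\ip{G,u-x_{j+1}}.
\]
The last term equals $\ip{G,u-y}+(1-\lambda_{j+1})\ip{G,y-c}$, which is nonnegative. By \eqref{eq:mu}, $F_t(c')\le F_t(u)+(F_t(c)-F_t(c'))_+$. The lemma follows by considering the two signs of $F_t(c)-F_t(c')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
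Call an epoch \emph{good} if \eqref{eq:conf} holds in it and in all earlier epochs. This is determined before the epoch begins. In a good epoch, every action is a convex combination of $0$ and of centroids that lie in $\Xs$. Safety follows from Lemma~\ref{lem:adaptive}.

In round $t$, let $p_t$ be the scouting probability, let $x_t^+$ be the scouts' point, and let $x_t^-$ be the point of the other agents. In rounds without scouts, put $p_t=0$ and $x_t^+=x_t^-$. These quantities are determined before round $t$. An epoch lasts between $2\tau$ and $3\tau$ rounds, and $\delta\le1/T$. Hence
\begin{equation}\label{eq:decomp}
\E\,\Reg_{i,T}\le\underbrace{\E\sum_t\big(f_t(x_t^-)-\min_{\Xs}f_t\big)}_{\text{Term I}}
+\underbrace{\E\sum_tp_t\big(f_t(x_t^+)-f_t(x_t^-)\big)}_{\text{Term II}}+6\tau+2,
\end{equation}
where the sums run over the rounds of complete good epochs.

Fix such an epoch $e$, with variation $\nu_e$. Let $f$ be its first global loss, and put $f^*=\min_{\Xs}f$ and $F=f-\ip{\theta,\cdot}$. Define
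\[
\Delta_e=f(c_0)-f^*,\qquad\eta=\nu_e+1/T,\qquad\omega=4\sqrt d\,\varphi_e(z_e),\qquad Z_e=\min\{1,\omega\}+\eta.
\]
The \emph{waypoints} of the epoch are, in order, $c_0$ and the points $x_0,x_1,\dots$ of each walk up to the point it returns. Each lies on a segment between consecutive anchors. Since $|\ip{\theta,x}|\le4\sqrt d\,\varphi_e(x)$, every waypoint $x$ satisfies $|\ip{\theta,x}|\le\omega$.

If a step is completed, its slot with $p=1$ shows that $F_t(x_{j+1})\le F_t(x_j)$ in the first round $t$ of that slot. Also $\norm\theta\le4\sqrt d\beta\Lambda$, so the $K$ initial moves from $c$ to $x_0$ raise the value by at most $2K\varepsilon(1+\norm\theta)\le1/T$ in total. Thus the current $F_t$, evaluated at the latest waypoint, increases by at most $\eta$ over any part of the epoch. It follows that
\begin{equation}\label{eq:mono}
F(x')\le F(x)+3\eta\qquad\text{whenever waypoint $x'$ comes after waypoint $x$.}
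\end{equation}
In particular, every waypoint $x$ satisfies
\begin{equation}\label{eq:range}
f^*-\omega\le F(x)\le f^*+\Delta_e+\omega+3\eta.
\end{equation}

\noindent{\bf The upper bound of Term I.}
Let $u^*$ minimize $f$ over $\Xs$, and let $u\in\Xh_e$ be the point given by Lemma~\ref{lem:adaptive}. It is independent of the current $\xi$, and $f(u)\le f^*+2\varphi_e(u)$. For any fixed vector $a$, we have $\E\ip{\xi,a}^4\le3\norm a^4$. The Paley--Zygmund inequality and symmetry then give $\mathbb P(\ip{\xi,a}\ge\norm a/2)\ge3/32$. Hence the event $O_e=\{\ip{\theta,u}\ge2\varphi_e(u)\}$ has conditional probability at least $3/32$. On this event, $F(u)\le f^*$.

Lemma~\ref{lem:cog} provides $k$ and $u'\in\Xh_e$ with $\ip{G_k,u'-y_k}\ge0$ and $F(u')\le F(u)+1/T$. Apply Lemma~\ref{lem:cut} to walk $k$, and apply \eqref{eq:mono} before and after that walk. This gives
\[
F(c_K)\le\max\big\{F(u),\tfrac12(F(u)+F(c_0))\big\}+C\eta.
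\]
On $O_e$, we conclude that $f(c_K)-f^*\le\Delta_e/2+2\omega+C\eta$. In all cases, \eqref{eq:range} gives $f(c_K)-f^*\le\Delta_e+2\omega+3\eta$. Passing to the first loss of the next epoch costs at most $2\nu_e$, and gaps never exceed $2$. Therefore
\[
\Delta_{e+1}\le\big(1-\tfrac12\mathbf 1_{O_e}\big)\Delta_e+CZ_e.
\]
Multiply by the indicator that epoch $e$ is good, which is nonincreasing in $e$. Taking expectations and summing gives $\frac3{64}\E\sum_e\Delta_e\le2+C\,\E\sum_eZ_e$, with sums over complete good epochs. By \eqref{eq:widths},
\begin{equation}\label{eq:sum}
\tau\,\E\sum_e(\Delta_e+Z_e)=\Ot\big(\tau(V+d)+\sigma d^{3/2}\sqrt{T/m}\big).
\end{equation}
Every $x_t^-$ is a waypoint, so by \eqref{eq:range} its gap is at most $\Delta_e+CZ_e$. Thus Term I is at most $C$ times \eqref{eq:sum}.

\medskip\noindent{\bf The upper bound of Term II.}
For a slot of step $j$ with first round $t$ and scout set $S_t$, put
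\[
b_{i,t}=\ip{g_{i,t}(x_{j+1})-g_{i,t}(x_j),\,x_{j+1}-x_j}\in[0,4s].
\]
These numbers are nonnegative by convexity, and they are determined before $S_t$ is drawn. A sum $X$ of independent variables in $[0,4s]$ satisfies $\mathbb P(X\le\E X/2)\le\exp(-\E X/(32s))$. Hence, outside an event of probability $1/T$, all such slots in good epochs satisfy
\begin{equation}\label{eq:chernoff}
p_t\sum_{i=1}^mb_{i,t}\le2\sum_{i\in S_t}b_{i,t}+64s\log T.
\end{equation}
The exceptional event contributes at most $2$ to Term II. Note also that $|\ip{\theta,x_{j+1}-x_j}|\le|\ip{\theta,x_j-c}|\le2\omega$. We distinguish three kinds of slots.

(a) \emph{A slot of a step that is eventually completed.} The last slot of the step has $F_{t'}(x_{j+1})\le F_{t'}(x_j)$. So the summand is at most $2\omega+2\eta$.

(b) \emph{The first slot of a step in which the walk stops.} Here $p_t\le1/m$, so the summand is at most $2s/m$.

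(c) \emph{A later slot of a step in which the walk stops.} Let $t'$ be the first round of the preceding slot, so that $p_{t'}=p_t/2$. That slot passed the test, which means
\[
\mu_{t'}+\frac1m\sum_{i\in S_{t'}}b_{i,t'}\le0.
\]
In particular, $\mu_{t'}\le0$. The subgradient inequality at $x_{j+1}$ gives $F_{t'}(x_{j+1})-F_{t'}(x_j)\le\mu_{t'}+\frac1m\sum_ib_{i,t'}$. Using \eqref{eq:chernoff}, then \eqref{eq:mu} and \eqref{eq:range}, we get
\[
p_t\big(F_{t'}(x_{j+1})-F_{t'}(x_j)\big)\le-4\mu_{t'}+\frac{128s\log T}m\le C(\Delta_e+\omega+\eta)+\frac{128s\log T}m.
\]
Replacing $F_{t'}$ by $f_t$ adds at most $2\omega+2\eta$.

No summand exceeds $2$. So each is at most $C(\Delta_e+Z_e)$, plus $128s\log T/m$ in cases (b) and (c). Those two cases occur at most $KP$ times per epoch. Over the horizon they occur at most $KP\cdot T/(2\tau)\le Ts/H$ times. Thus Term II is at most $C$ times \eqref{eq:sum}, plus $128Ts^2\log T/(mH)+2$.

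\medskip
Substituting into \eqref{eq:decomp} and using $\tau=\Ot(dH/s)$, we obtain
\[
\E\,\Reg_{i,T}=\Ot\Big(\frac{dH(V+d)}s+\frac{Ts^2}{mH}+\sigma d^{3/2}\sqrt{T/m}\Big).
\]
By the choice of $s$, the second term is at most the first. The first equals the larger of $dH(V+d)$ and $(d(V+d))^{2/3}(HT/m)^{1/3}$.
\end{proof}

\subsection{Lower Bounds}\label{app:low}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each of the three terms separately, and to do so for a random instance. Write $x=(a,y)\in\mathbb R^{d-1}\times\mathbb R$, and let
\[
\mathcal X=\Big\{(a,y):\norm a_\infty\le\frac1{2\sqrt{d-1}},\ |y|\le\frac12\Big\}.
\]

\noindent{\bf The term $\sigma\sqrt{T/m}$.}
All local losses equal $-y$, and the noise is $N(0,\sigma^2I)$. Put $\epsilon=\sigma/(2\sqrt{mT})\le1/2$. The first instance has $\Xs=\mathcal X$. In the second, the constraint $2y\le1$ is replaced by $(2+\epsilon)y\le1$. The Kullback--Leibler divergence between the laws of the two runs is at most $mT\epsilon^2/(2\sigma^2)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

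Consider the event that all actions have $y\le1/(2+\epsilon)$. If it has probability below $1/2$ in the second instance, the expected regret there is at least $T$. Otherwise it has probability at least $1/4$ in the first instance, where it forces regret at least $T\epsilon/5$. Both cases give $\Omega(\sigma\sqrt{T/m})$.

\medskip
In the other two parts, $\Xs=\mathcal X$ is known. We may assume that the algorithm is always safe, because unsafe runs receive the maximal regret. We divide time into \emph{windows} of $h$ rounds.

\medskip\noindent{\bf The term $hV$.}
Put $\alpha=hV/(\rho T)\le1$. In each window, draw a fresh uniform sign $\varsigma$. Agents in $S_2$ have loss $\alpha\varsigma y$, and all other agents have loss $0$. The variation is at most $\rho\alpha T/h=V$. The actions of an agent in $S_1$ during a window are independent of that window's sign. Its expected regret is therefore $\rho\alpha T/2=hV/2$.

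\medskip\noindent{\bf The term $(\rho hT/m)^{1/3}V^{2/3}$.}
This term equals $hVX^{1/3}$, where $X=\rho T/(h^2mV)$. By the previous part, we may assume $X\ge1$. Put
\[
N=\lceil X^{1/3}\rceil\le2X^{1/3},\qquad\alpha=\frac\rho{2hN^2m}.
\]
An \emph{episode} consists of $N$ windows. Since $h\le m$ and $V\ge1$, we have $hN\le2T^{1/3}\le T$. So there are at least $T/(2hN)$ complete episodes. The losses stay unchanged after the last one.

Two independent uniform vectors in $\{\pm(d-1)^{-1/2}\}^{d-1}$ have inner product above $1/2$ with probability at most $\mathrm e^{-(d-1)/8}$, by Hoeffding's inequality. Greedy selection therefore yields a set $\mathcal A$ of at least $2mT$ such unit vectors, with pairwise inner products at most $1/2$. For $c\in\mathcal A$, define the affine function
\[
z_c(a,y)=2y-8+16\ip{c,a}.
\]
It is $17$-Lipschitz. On $\mathcal X$ it is at most $1$ and takes every value in $[0,1]$. For $c\ne c'$, we have $z_c+z_{c'}\le-14+8\sqrt3<0$ on $\mathcal X$. Hence at most one $z_c$ is nonnegative at any point.

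Independently for each $c\in\mathcal A$, draw $U_c$ uniformly from $[0,2]$ and a \emph{holder set} $S(c)$ uniformly from $\{S_1,S_2\}$. For each episode, independently draw a uniform \emph{address} $c\in\mathcal A$. During that episode, let
\[
f_{i,t}=\frac1{34}\Big(-\alpha z_c+\sum_{c':\,i\in S(c')}(z_{c'}-U_{c'})_+\Big).
\]
At the kink of a hinge, the oracle uses the subgradient $0$ for that hinge. These losses are convex and $1$-Lipschitz. The hinges never change, and a change of address alters the global loss by at most $\alpha$. Hence $V_T\le\alpha T/(hN)\le V$.

The minimum of the global loss is $-\alpha\min\{U_c,1\}/34$. Since $\alpha\le\rho/2$,
\begin{equation}\label{eq:gap}
34\big(f_t-\min f_t\big)\ge\alpha\big(\min\{U_c,1\}-z_c\big)_++\frac\rho2(z_c-U_c)_+.
\end{equation}

Fix an episode with address $c$. Call $c$ \emph{fresh} if all earlier actions had $z_c\le0$. At most $mT$ addresses are not fresh, so $c$ is fresh with probability at least $1/2$. Condition on all randomness except $(U_c,S(c))$. Freshness is then determined, because this pair cannot affect the run until some action has $z_c>0$. Suppose that $c$ is fresh.

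Consider the \emph{reference run}, in which $U_c=2$. Let $\ell_0=0$, and let $\ell_k\in[0,1]$ be the largest value of $(z_c)_+$ among its actions in the first $k$ windows of the episode.

Suppose first that $\ell_N\le1/2$. With probability $1/2$ we have $U_c\ge1$, and then the true run equals the reference run. By \eqref{eq:gap}, every agent has expected regret $\Omega(\alpha hN)=\Omega(\rho/(Nm))$ in the episode.

Suppose now that $\ell_N>1/2$. If $U_c\in(\ell_{k-1},\ell_k)$, the two runs agree before window $k$. Fix an agent that attains $\ell_k$ in window $k$ of the reference run. With probability at least $1/2$ over $S(c)$, it takes the same action in the true run. This is automatic if $h=1$. Otherwise the agent is at distance at least $h$ from one of $S_1,S_2$, and feedback from that set cannot reach it within the window. Summing over all actions of all agents in the episode, we get
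\[
\E\sum(z_c-U_c)_+\ge\sum_{k=1}^N\frac12\int_{\ell_{k-1}}^{\ell_k}(\ell_k-u)\frac{du}2=\frac18\sum_{k=1}^N(\ell_k-\ell_{k-1})^2\ge\frac1{32N}.
\]
By \eqref{eq:gap}, the expected regret in the episode, averaged over the agents, is again $\Omega(\rho/(Nm))$.

Summing over episodes gives average regret $\Omega(\rho T/(hmN^2))=\Omega(hVX^{1/3})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Part (i) follows by comparing Theorems \ref{thm:convex} and \ref{thm:lower}. For part (ii), give all agents the same loss. A single agent that knows $\Xs$ can then simulate the whole network, including its constraint readings. Apply Theorem~\ref{thm:lower} with $m=\rho=h=1$ and $\Xs$ known.
\end{proof}

\subsection{Non-convex Part}\label{app:ncvx}
In this section, $C$ denotes a constant that is polynomial in $W,\Lambda,\chi$. We work on the event of Lemma~\ref{lem:explore}. After exploration, all actions lie in $\Xh$, so the run is safe.

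The claimed bound is $\Ot(drT)$. It follows from $\Reg_{i,T}\le2T$ if $r>1/(\kappa B^2+\Gamma)$ or $2r\chi\ge1$. We therefore assume $r\le s\le1/4$ and $2r\chi<1$.

For $p,u\in\Xs$, define the hidden velocity $v$ and the remainder $R$ by
\[
v(p,u)=J_q(p)^{-1}\big(q(u)-q(p)\big)=u-p+R(p,u).
\]
Then $\norm{v(p,u)}\le W^2\norm{u-p}$. Also $R(p,u)=E(p,u)(u-p)$, where
\[
E(p,u)=\int_0^1\big(J_q(p)^{-1}J_q(p+\lambda(u-p))-I\big)\,d\lambda.
\]
We have $\norm{E(p,u)}\le W^2\norm{u-p}$. Since $J_q^{-1}$ is $W^3$-Lipschitz, we also have $\norm{E(p,u)-E(p',u')}\le\kappa(\norm{p-p'}+\norm{u-u'})$. Therefore
\begin{equation}\label{eq:R}
\begin{aligned}
\norm{R(p,u)}&\le\kappa\norm{u-p}^2,\\
\norm{R(p,u)-R(p',u')}&\le\kappa\big(\norm{p-p'}+\norm{u-u'}\big)\big(\norm{u-p}+\norm{u'-p'}\big).
\end{aligned}
\end{equation}
Convexity of $\tilde f_t$ gives
\begin{equation}\label{eq:hc}
f_t(u)-f_t(p)\ge\ip{g_t(p),v(p,u)}\ge\ip{g_t(p),u-p}-\kappa\norm{u-p}^2.
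\end{equation}
The set $q(\Xh)$ need not be convex. The next lemma provides a substitute.

\begin{lemma}\label{lem:normal}
Let $p,u\in\Xh$, and let $\mathbf n$ be a unit outer normal of $\Xh$ at $p$. Then $\ip{\mathbf n,v(p,u)}\le Cr(\norm{u-p}+r)$.
\end{lemma}
\begin{proof}
First let $p'\in\mathcal F_k$ and $u'\in\Xs$. The curve $\lambda\mapsto q^{-1}((1-\lambda)q(p')+\lambda q(u'))$ stays in $\Xs$. It is continuous because $q$ is injective on a compact set, and its right derivative at $0$ is $v(p',u')$. Hence
\begin{equation}\label{eq:face}
\ip{a_k,v(p',u')}\le0.
\end{equation}
When $\Xh=\Xs$, this already proves the lemma.

In general, write $\mathbf n=\sum_k\lambda_k\hat a_k$ with $\lambda_k\ge0$, where the sum is over the constraints of $\Xh$ active at $p$. Since $(1-r)\sum_k\lambda_k=\ip{\mathbf n,p}\le1$, it suffices to bound $\ip{\hat a_k,v(p,u)}$ for each active $k$.

For such $k$, we have $\mathrm{sl}_k(p)\le2r<1/\chi$. So there is $p'\in\mathcal F_k$ with $\norm{p-p'}\le2\chi r$. Move $u$ toward its nearest point in $\mathcal F_k$ until reaching a point $u'$ with $\mathrm{sl}_k(u')=(\mathrm{sl}_k(u)-\mathrm{sl}_k(p))_+$. Then $\norm{u-u'}\le2\chi r$ and $\ip{a_k,u'-p'}=\min\{0,\ip{a_k,u-p}\}$. Also $\ip{\hat a_k,u-p}\le0$, so $\ip{a_k,u-p}\le r\norm{u-p}$. Together these give
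\[
\ip{a_k,u-p}\le\ip{a_k,u'-p'}+r\norm{u-p}.
\]
Adding the remainders and using \eqref{eq:R} and \eqref{eq:face}, we obtain
\[
\ip{a_k,v(p,u)}\le r\norm{u-p}+4\Lambda\kappa\chi r\big(2\norm{u-p}+4\chi r\big).
\]
Replacing $a_k$ by $\hat a_k$ adds at most $rW^2\norm{u-p}$.
\end{proof}

\begin{lemma}\label{lem:probe}
Weights satisfying \eqref{eq:cert} exist. We have $\norm{\bar G}\le1$, and the points $p_l$ and $\bar x$ lie within distance $r$ of $\Pi z$. Suppose the probe is run in a block with variation $\nu$ and first loss $f$. Then for every $u\in\Xh$,
\begin{equation}\label{eq:probe}
f(\bar x)-f(u)\le\ip{\bar G,\,z-u-R(\Pi z,u)}-r\norm{\bar G}+Cr\big(\norm{u-\Pi z}+s\big)+2\nu.
\end{equation}
\end{lemma}
\begin{proof}
By construction, $\norm{G_l}\le1$ and $\ip{G_l,y_l-p_l}\ge0$. The distance claims hold because $\Pi$ is nonexpansive. Lemma~\ref{lem:cog} with $\varepsilon=s/2$ shows that $\min_l\ip{G_l,y_l-y}\le rs$ for every $y$ in the ball. By the minimax theorem, there are convex weights with $\max_y\sum_l\pi_l\ip{G_l,y_l-y}\le rs$. This is \eqref{eq:cert}.

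Consider the query at $p_l$, made in round $t$. By \eqref{eq:hc} and Lemma~\ref{lem:normal},
\begin{align*}
f_t(p_l)-f_t(u)&\le-\ip{G_l,v(p_l,u)}+Cr(\norm{u-p_l}+r)\\
&\le\ip{G_l,y_l-z}+\ip{G_l,z-u-R(p_l,u)}+Cr(\norm{u-p_l}+r).
\end{align*}
By \eqref{eq:R}, replacing $R(p_l,u)$ by $R(\Pi z,u)$ costs at most $\kappa r(2\norm{u-\Pi z}+r)$. Replacing $f_t$ by $f$ costs at most $2\nu$. Now average with the weights $\pi_l$ and apply \eqref{eq:cert}. Finally, \eqref{eq:hc} at $\bar x$ gives $f(\bar x)\le\sum_l\pi_lf(p_l)+4\kappa r^2$. Since $r\le s$, \eqref{eq:probe} follows.
\end{proof}

The term $-r\norm{\bar G}$ in \eqref{eq:probe} is what absorbs the unknown curvature of $q$. From now on, the \emph{gap} of a point in round $t$ is its value under $f_t$ minus $\min_{\Xh}f_t$.

\begin{lemma}\label{lem:stage}
Consider a stage at level $\alpha$ with variation $\nu$. Let $\gamma$ and $\gamma'$ be the gaps of the anchor at the start of this stage and of the next one. Then:
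\begin{itemize}
\item[(i)] $\gamma'\le\gamma+C(r+\nu)$;
\item[(ii)] the average gap of the actions played in the stage is at most $\gamma+C(r+\nu)$;
\item[(iii)] $\gamma'\le\max\{\gamma-\alpha/L,\,2\alpha\}+C(r+L\nu)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f^k$, $c_k$, $w_k$ and $\gamma_k$ be the loss, anchor, velocity and anchor gap at the start of step $k$. Let $\nu_k$ be the variation of step $k$, counting the final waiting period as part of the last step. Put $z_k=c_k+sw_k$, and let $\bar x_k,\bar G_k,\psi_k$ be the quantities computed in step $k$. We have $\norm{\Pi z_k-c_k}\le sB$ and $\norm{\bar x_k-c_k}\le2sB$.

Apply \eqref{eq:probe} with $u=c_k$. Since $\norm{R(\Pi z_k,c_k)}\le\kappa B^2s^2$ and $r=(\kappa B^2+\Gamma)s^2$, we get
\begin{equation}\label{eq:step}
f^k(\bar x_k)-f^k(c_k)\le s\psi_k+Crs+2\nu_k.
\end{equation}
Define the \emph{gain} of a step to be $s\alpha$ for an advance and $\ell$ for a turn. Using \eqref{eq:step} for advances and \eqref{eq:hc} for turns,
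\begin{equation}\label{eq:gain}
\gamma_{k+1}\le\gamma_k-\mathrm{gain}_k+Crs+4\nu_k.
\end{equation}
Gains are nonnegative and $Ns\le3$. Summing \eqref{eq:gain} proves (i), and shows that $\gamma_k\le\gamma+C(r+\nu)$ for every $k$.

\medskip\noindent{\bf Proof of (ii).}
The points played by the probe lie within $2r$ of $\bar x_k$. By \eqref{eq:hc}, a point on the segment $[c_k,\bar x_k]$ has $f^k$-value at most $\max\{f^k(c_k),f^k(\bar x_k)\}+4\kappa B^2s^2$. By \eqref{eq:step}, every query of step $k$ therefore has gap at most $\gamma+s(\psi_k)_++C(r+\nu)$. The waiting period has gap at most $\gamma+C(r+\nu)$.

An advance has $(\psi_k)_+=0$. In a turn that does not exit the loop, $\ip{\bar G_k,w_{k+1}}\le0$, so $\psi_k\le\norm{w_{k+1}-w_k}$. These movements sum to at most $\Gamma$. A turn that exits has $\psi_k\le B$. Hence $\sum_k(\psi_k)_+\le\Gamma+B$. The queries of one step occupy at most a fraction $1/N$ of the stage, and $s(\Gamma+B)/N\le r$. This proves (ii).

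\medskip\noindent{\bf Proof of (iii).}
Let $u$ minimize $f^1$ over $\Xh$, and define
\[
w_k^*=u+R(\Pi z_k,u)-z_k=v(\Pi z_k,u)+\Pi z_k-z_k.
\]
Then $\norm{w_k^*}\le2W^2+sB\le B$. We have $\norm{z_{k+1}-z_k}\le4sB$, so \eqref{eq:R} gives $\norm{w_{k+1}^*-w_k^*}\le4sB(1+4\kappa)$. The path $0,w_1^*,w_2^*,\dots$ therefore has length at most
\begin{equation}\label{eq:path}
B+12B(1+4\kappa)\le60\kappa B=\Gamma/d.
\end{equation}

Consider a turn in step $k$, and put $x_0=\bar x_k$. Since $x_{j-1}-x_j=x_j-c_k$, inequality \eqref{eq:hc} at $x_j$ gives
\[
f^k(x_{j-1})\ge f^k(x_j)-\ell_j-2\kappa\norm{x_j-c_k}^2-2\nu.
\]
Sum over $j\in[L]$ and use $\norm{x_L-c_k}\le2Bs^2$. This yields $f^k(\bar x_k)\ge f^k(c_k)-L\ell-Cr-2L\nu$. Also $f^k(u)\le\min_{\Xh}f^k+2\nu$. Applying \eqref{eq:probe} to $u$, we conclude that, for a constant $C_1$ of the same kind as $C$,
\begin{equation}\label{eq:valid}
\ip{\bar G_k,w_k^*}\le f^k(u)-f^k(\bar x_k)+Cr+2\nu\le-\gamma_k+L\ell+C_1(r+L\nu).
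\end{equation}

If some turn has $\ell\ge\alpha/L$, then (iii) follows by summing \eqref{eq:gain} over the stage. If some step has $\gamma_k\le2\alpha+C_1(r+L\nu)$, then (iii) follows by summing \eqref{eq:gain} from that step on.

In the remaining case, \eqref{eq:valid} shows that $w_k^*$ belongs to the set $Q$ of every turn. By \eqref{eq:path} and Theorem~\ref{thm:chase}, the chaser moves at most $\Gamma$ in total. So the loop is never exited early. In a turn, the chaser's answer $w'$ satisfies $\ip{\bar G_k,w_k-w'}>\Gamma s\norm{\bar G_k}$, so the chaser moves by more than $\Gamma s$. There are therefore at most $1/s$ turns and at least $1/s$ advances. The total gain is at least $\alpha$, and \eqref{eq:gain} proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Since $r\ge T^{-2/3}$, we have $L=\Ot(1)$, and a phase contains $\Ot(1)$ stages. Its length is
\[
\tau'=\Ot(dH/s)=\Ot(d^{3/2}H/\sqrt r).
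\]
Let $\nu^{(j)}$ be the variation of phase $j$.

Suppose a level $\alpha$ starts with anchor gap at most $4\alpha+Z$, where $Z\ge0$. By Lemma~\ref{lem:stage}(iii), after its $2L$ stages the gap is at most $2\alpha+Z$ plus the sum of their error terms. The first level starts with gap at most $2=4\cdot\frac12$, and the last level has $\alpha\le r$. By induction over the levels, phase $j$ ends with gap $\Ot(r+\nu^{(j)})$.

By Lemma~\ref{lem:stage}(i) and (ii), the average gap in a complete phase $j\ge2$ is then $\Ot(r+\nu^{(j-1)}+\nu^{(j)})$. The first phase and an incomplete last phase cost at most $4\tau'$ together. Lemma~\ref{lem:explore} gives $\min_{\Xh}f_t\le\min_{\Xs}f_t+2r$. Adding the cost of exploration, we obtain
\[
\Reg_{i,T}=\Ot\Big(rT+\frac{d^{3/2}HV}{\sqrt r}+\frac{\sigma^2d^2}{mr^2}\Big)=\Ot(rT),
\]
where the last equality uses the two lower bounds on $r$ in its definition. Together with the cases settled at the start of this section, this proves the bound $\Ot(drT)$.

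If $\Xs$ is known, there is no exploration and no randomness. The third term disappears, so $r=d(HV/T)^{2/3}$ suffices.
\end{proof}

\end{document}
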